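\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\sE}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sQ}{\mathbb{Q}}
\newcommand{\sB}{\mathbb{B}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\nl}[1]{[\![#1]\!]_L}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{Time consistent portfolio strategies without concavity:\\ existence, uniqueness and the critical horizon}
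\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study the Merton problem with a non constant discount rate in a Black--Scholes market with nonzero risk premium. The utility functions are nondecreasing, right continuous, non satiated and sublinear, but need not be concave or continuous. They determine an explicit critical horizon $T^*$. Let $T<T^*$, and let the discount rate be continuous at positive delays and of order at most $(\text{delay})^{-\beta}$, with $\beta<1/2$. We show that the fixed point iteration for the utility weighted discount rate converges on the whole horizon, faster than geometrically, and yields a subgame perfect strategy whose value function is classical before maturity. When the discount rate is also continuous at zero delay, we prove a converse for regular feedback strategies, which are defined by a continuity requirement on payoffs and an inequality at maturity. A regular subgame perfect strategy exists for all positive initial times if and only if $T\le T^*$, and it is unique. Without the inequality at maturity there can be a continuum of subgame perfect strategies.

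\section{Introduction}

This paper concerns an investor who discounts at a non constant rate and cannot commit her future selves. She consumes, and trades a savings account and a stock with constant coefficients. Following \cite{EL,EP}, we look for subgame perfect strategies. For power utility they are constructed in \cite{EP,EMP,MP}.

The closest work is Mbodji \cite{Mb}. It treats smooth discount functions and $C^2$ Inada utilities whose relative risk aversion lies between two positive constants. The strategy is obtained there from the fixed point of an operator $F$, the utility weighted discount rate. We keep this operator, and the representation of wealth through marginal value, and we improve the result in three ways.
\begin{enumerate}
\item Concavity, smoothness and the bounds on risk aversion are removed. For nondecreasing, right continuous, non satiated and sublinear utilities, we construct a subgame perfect strategy on every horizon shorter than an explicit $T^*$ (Theorem \ref{thm:exist}).
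\item In this construction the discount rate may blow up at zero delay, at any power below $1/2$. The iteration of $F$ converges on the whole horizon, faster than geometrically (Theorem \ref{thm:fixed}).
\item If the discount rate is continuous up to zero delay, the horizon $T^*$ is sharp and the strategy is unique, both within the class of regular feedback strategies (Theorem \ref{thm:unique}). This class imposes no differentiability, concavity, growth bound or first order condition. Its condition at maturity cannot be dropped (Proposition \ref{prop:many}).
\end{enumerate}

The extended Hamilton--Jacobi--Bellman (HJB) equation is studied in general in \cite{Yo,BKM,LP}. L\"u, Ma and Wang \cite{LMW1} recently proved its global well posedness with controlled diffusion. They obtain a factorial rate for a Picard iteration and a quadratic bound on the gain from deviations, and our two rates are analogues of theirs. In \cite{LMW2} they study continuous equilibria with Borel feedbacks and degenerate diffusion, a notion close to our regular strategies. Both papers assume compact control sets and bounded, uniformly continuous data, so they do not cover our problem. Open loop equilibria, a different concept, are treated in \cite{Ha}.

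Our proof rests on the fact that $F$ is a conditional expectation, so that it becomes Lipschitz in $L^1$ once it is multiplied by its denominator. Estimates of this type come from the theory of conditional McKean--Vlasov equations \cite{BJT,Arn}. We also use ideas from the time consistent problem: duality for nonconcave and nonsmooth utilities \cite{Re,BMZ}, and the finiteness of the dual problem as an exact criterion \cite{KS}. The formula for $T^*$ reflects the lifetime of positive solutions of the heat equation \cite{Wi}.

The remainder of this section sets up the model. Section 2 contains the results, Section 3 the algorithm, and the appendix the proofs.

\subsection{The Financial Market}

Fix a horizon $T>0$ and a Brownian motion $W$ with its completed filtration. The savings account pays the rate $r\in\sR$, and the stock follows $dS=S(\mu\,dt+\sigma\,dW)$ with $\sigma>0$. We assume $\theta:=(\mu-r)/\sigma\ne0$ and put $a=\theta^2/2$. For an initial time $t$, the state price density is
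\[
Z_s=\exp\big(-(r+a)(s-t)-\theta(W_s-W_t)\big).
\]

A \emph{strategy} started at $(t,x)$, $x>0$, is a progressively measurable pair $(\pi,c)$ with $c\ge0$ and $\int_t^s(\pi^2+c)\,du<\infty$ for $s<T$. These are the proportions of wealth invested and consumed. With the amounts $\Pi=\pi X$ and $C=cX$, wealth satisfies
\begin{equation}\label{wealth}
dX_s=(rX_s+\sigma\theta\Pi_s-C_s)\,ds+\sigma\Pi_s\,dW_s,\qquad X_t=x,
\end{equation}
and is positive before $T$. The process $ZX+\int ZC\,ds$ is a nonnegative local martingale. Hence $X_T:=\lim_{s\uparrow T}X_s\ge0$ exists, and for stopping times $t\le\tau\le T$,
\begin{equation}\label{budget}
\sE\Big[Z_\tau X_\tau+\int_t^\tau Z_sC_s\,ds\Big]\le x .
\end{equation}

\subsection{Time preferences and risk preferences}

\begin{assumption}\label{ass:h}
The discount function $h$ is continuous and positive on $D=\{0\le t\le s\le T\}$, and $h(t,t)=1$. The discount rate $\rho_h=h_t/h$, where $h_t=\partial h/\partial t$, exists and is continuous on $\{t<s\}$. For some $K$ and some $\beta\in[0,1/2)$,
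\[
|\rho_h(t,s)|\le K(s-t)^{-\beta}.
\]
\end{assumption}

We write $\gamma=1/2-\beta$. The case $\beta=0$ includes the discount functions of \cite{Mb}. The case $\beta>0$ includes the functions $\exp(-k(s-t)^\alpha)$ of Ebert and Prelec \cite{EbP} for $1/2<\alpha<1$.

The agent has a utility $U$ for consumption and a utility $\hat U$ for terminal wealth.

\begin{assumption}\label{ass:U}
Each of $U,\hat U:(0,\infty)\to\sR$ is nondecreasing, is right continuous, has no maximum, and is $o(x)$ as $x\to\infty$.
\end{assumption}

Assumptions \ref{ass:h} and \ref{ass:U} are in force throughout. We set $U(0)=U(0+)\in[-\infty,\infty)$. For $z>0$ let
\[
\tilde U(z)=\max_{x\ge0}\{U(x)-zx\},
\]
and let $I(z)$ be the largest maximizer. The function $I$ is nonincreasing, $\tilde U'=-I$ a.e., and the maximizer is unique except for countably many $z$. Put $I_0(y)=I(e^y)$ and $U_0(y)=U(I_0(y))$. The same objects for $\hat U$ carry a hat.

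\begin{definition}
The \emph{critical horizon} is $T^*=\min\{T^*(U),T^*(\hat U)\}$, where
\[
T^*(U)=\sup\Big\{\tau>0:\ U(x)\le x\,e^{-|\theta|\sqrt{2\tau\log x}}\ \text{ for all large }x\Big\},\qquad\sup\emptyset=0 .
\]
\end{definition}

The critical horizon does not depend on $h$. We have $T^*(U)=\infty$ whenever $U$ is bounded above by a power $x^\alpha$, $\alpha<1$, for large $x$. This covers all the utilities of \cite{Mb}. It also covers the exponential utility, which is excluded there, as well as kinked or S-shaped utilities with such growth, and step functions like $\log(1+\lfloor x\rfloor)$. If $U(x)=xe^{-k\sqrt{\log x}}$ for large $x$, with $k>0$, then $T^*(U)=k^2/(2\theta^2)$.

\subsection{The intertemporal utility}

Let $\lambda$ be Lebesgue measure plus a unit mass at $T$. Integrals $\int_t^T\cdots\lambda(ds)$ include that mass. Put $C_T=X_T$, $U^s=U$ for $s<T$ and $U^T=\hat U$, and define $I_0^s$, $U_0^s$ in the same way. A strategy is \emph{admissible} if $\sE\int_t^T|U^s(C_s)|\lambda(ds)<\infty$. Its payoff is
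\[
J(t,x,\pi,c)=\sE\int_t^Th(t,s)U^s(C_s)\lambda(ds)=\sE\Big[\int_t^Th(t,s)U(C_s)\,ds+h(t,T)\hat U(X_T)\Big].
\]

\subsection{Subgame perfect strategies and value function}

A \emph{feedback strategy}, on the time interval $[0,T)$ or $(0,T)$, is a Borel map $(G_\pi,G_c)$ of $(t,x)$ with the following property. From each $(t,x)$, equation \eqref{wealth} with $\pi_s=G_\pi(s,X_s)$ and $c_s=G_c(s,X_s)$ has a pathwise unique strong solution, and the resulting strategy is admissible.

The solutions form a Markov family \cite[Chapter 21]{Ka}. They are nondecreasing in $x$, since two solutions that meet stay together. For $\tau\le t$ we define along them
\[
f(\tau,t,x)=\sE\int_t^Th(\tau,s)U^s(C_s)\lambda(ds),\qquad R(t,x)=\sE\int_t^Th_t(t,s)U^s(C_s)\lambda(ds).
\]
The \emph{value function} is $V(t,x)=f(t,t,x)$.

Given a strategy $(\pi,c)$ started at $(t,x)$, let $(\pi_\epsilon,c_\epsilon)$ follow it on $[t,t+\epsilon]$ and follow the feedback afterwards. If $(\pi_\epsilon,c_\epsilon)$ is admissible, then
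\begin{equation}\label{splice}
J(t,x,\pi_\epsilon,c_\epsilon)=\sE\Big[\int_t^{t+\epsilon}h(t,s)U(C_s)\,ds+f(t,t+\epsilon,X_{t+\epsilon})\Big].
\end{equation}

\begin{definition}
A feedback strategy is \emph{subgame perfect} if
\[
\liminf_{\epsilon\downarrow0}\frac{V(t,x)-J(t,x,\pi_\epsilon,c_\epsilon)}{\epsilon}\ge0
\]
for every $(t,x)$ and every $(\pi,c)$ such that $(\pi_\epsilon,c_\epsilon)$ is admissible for small $\epsilon$. A feedback strategy is \emph{regular} if:
\begin{itemize}
\item[(R1)] for $t<T$, the functions $V$ and $R$ are finite and continuous, and $\sE\int_t^T|U^s(C_s)|\lambda(ds)$ is locally bounded in $(t,x)$;
\item[(R2)] $\limsup_{t\uparrow T}V(t,x)\ge\hat U(x)$ for every $x>0$.
\end{itemize}
\end{definition}

Condition (R2) is a weak form of the boundary condition $V(T,\cdot)=\hat U$.

\section{Main Results}

\subsection{The extended HJB}

The extended HJB equation is
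\begin{equation}\label{HJB}
V_t+\sup_{\Pi\in\sR,\,C\ge0}\Big\{(rx+\sigma\theta\Pi-C)V_x+\tfrac12\sigma^2\Pi^2V_{xx}+U(C)\Big\}=R .
\end{equation}
Suppose that $V$ is $C^{1,2}$ with $V_x>0>V_{xx}$. Let $p(t,y)$ be the wealth at which $V_x=e^y$, and let $\Phi=V(t,p)-e^yp$. Then $\Phi_y=-e^yp$, $\Phi_t=V_t$ and $V_{xx}=e^y/p_y$. The supremum is attained at $\Pi=-\theta p_y/\sigma$ and $C=I_0(y)$. The left side of \eqref{HJB} equals $\Lc\Phi+\tilde U(e^y)$, where
\[
\Lc=\partial_t+a\partial_{yy}-(r+a)\partial_y .
\]
So \eqref{HJB} is equivalent to
\begin{equation}\label{dual}
\Lc\Phi+\tilde U(e^y)=R(t,p(t,y)).
\end{equation}
If $\partial_y[R(t,p)]=\rho\,e^yp_y$ for some function $\rho(t,y)$, the $y$ derivative of \eqref{dual} is the linear equation
\begin{equation}\label{PDEp}
p_t+ap_{yy}+(\rho-r+a)p_y-rp+I_0=0 .
\end{equation}
The ratio $\rho=R_x/V_x$ is the utility weighted discount rate of \cite{Mb}.

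\subsection{Calculation of the utility weighted discount rate}

Let $\sB_M$ be the set of Borel functions $\phi$ on $[0,T)\times\sR$ with $|\phi(t,y)|\le M(T-t)^{-\beta}$, and let $\sB=\bigcup_M\sB_M$. For $\beta=0$ these are all the bounded Borel functions. For $\phi\in\sB$, let $Y=Y^{\phi;t,y}$ solve
\begin{equation}\label{SDEY}
dY_s=(\phi(s,Y_s)-r-a)\,ds-\theta\,dW_s,\qquad Y_t=y .
\end{equation}
Define $\delta^\phi(t,s,y)=\sE\,U_0^s(Y_s)$ and $w^\phi=-\delta^\phi_y$, and put
\[
m^\phi(t,y)=\int_t^Th(t,s)w^\phi(t,s,y)\lambda(ds),\quad n^\phi(t,y)=\int_t^Th_t(t,s)w^\phi(t,s,y)\lambda(ds),\quad F[\phi]=\frac{n^\phi}{m^\phi}.
\]

\begin{theorem}\label{thm:fixed}
Let $T<T^*$. Then $F$ is a well defined map from $\sB$ to $\sB$. It has exactly one fixed point $\bar\rho$, which is continuous. For every $\phi_0\in\sB$, the iterates $\phi_{j+1}=F[\phi_j]$ converge to $\bar\rho$ at every point. For each $T'<T$ and each bounded interval $\mathcal I$ there is $N$ such that
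\[
\sup_{t\le T'}\int_{\mathcal I}|\phi_j-\bar\rho|(t,y)\,dy\le N^j\,j^{-\gamma j},\qquad j\ge1 .
\]
\end{theorem}

\subsection{Existence}

Write $\bar Y=Y^{\bar\rho;t,y}$ and define
\begin{equation}\label{defp}
\bar p(t,y)=\sE\int_t^TZ_sI_0^s(\bar Y_s)\lambda(ds).
\end{equation}

\begin{theorem}\label{thm:exist}
Let $T<T^*$. Then $\bar p_y=-e^{-y}m^{\bar\rho}<0$, and $\bar p(t,\cdot)$ maps $\sR$ onto $(0,\infty)$ for every $t<T$. The formulas
\begin{equation}\label{feedback}
G_\pi(t,x)=-\frac{\theta\,\bar p_y(t,y)}{\sigma x},\qquad G_c(t,x)=\frac{I_0(y)}{x},\qquad x=\bar p(t,y),
\end{equation}
define a regular subgame perfect strategy on $[0,T)$. Moreover:
\begin{enumerate}
\item Its wealth is $\bar X_s=\bar p(s,\bar Y_s)$ for $s<T$, and $\bar X_T=\hat I_0(\bar Y_T)$.
\item Its value function belongs to $C^{1,2}([0,T)\times(0,\infty))$, satisfies $V_x>0>V_{xx}$, and solves \eqref{HJB}.
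\item For $0<\epsilon<T-t$, every admissible deviation satisfies
\[
J(t,x,\pi_\epsilon,c_\epsilon)-V(t,x)\le N\epsilon^{2-2\beta},
\]
where $N$ is locally bounded in $(t,x)$ and does not depend on $\epsilon$ or on the deviation.
\end{enumerate}
If $T=T^*$, the same conclusions hold on the time interval $(0,T)$, with $\bar\rho$ given by Theorem \ref{thm:fixed} on each $[t_0,T)$, $t_0>0$.
\end{theorem}

\begin{remark}
The definition of admissibility in \cite{Mb} asks that $\sup_s|U(C_s)|$ and $\sup_s|U(X_s)|$ be integrable. Our strategy satisfies this under the assumptions made there. Indeed $|\log I_0(y)|$ and $|\log\bar p(s,y)|$ are then at most $N(1+|y|)$, and $|U(x)|\le N(x+x^{-N})$. So both suprema are at most $N\exp(N\sup_s|\bar Y_s|)$.
\end{remark}

\subsection{Uniqueness and the critical horizon}

\begin{theorem}\label{thm:unique}
Suppose that $\rho_h$ extends continuously to $D$. A regular subgame perfect strategy on $(0,T)$ exists if and only if $T\le T^*$. Any such strategy generates, from every $(t,x)$, the same wealth process as \eqref{feedback}, and the same investment and consumption $ds\times d\sP$ a.e.
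\end{theorem}

The proofs of the three theorems are in the appendix. The next result shows that (R2) is needed, even for power utility and exponential discounting.

\begin{proposition}\label{prop:many}
Let $T<T^*$, and let $\hat U$ be $C^1$ and strictly concave. For any $0<x_1<x_2$ there is a subgame perfect strategy that satisfies (R1) and whose terminal wealth has support $[0,\infty)\setminus(x_1,x_2)$ from every initial point.
\end{proposition}

\begin{proof}
Let $U^\flat$ equal $\hat U(x_1)$ on $[x_1,x_2)$ and $\hat U$ elsewhere. It satisfies Assumption \ref{ass:U}, and $T^*(U^\flat)=T^*(\hat U)$. Take the strategy of Theorem \ref{thm:exist} for the pair $(U,U^\flat)$.

No maximizer of $U^\flat(x)-zx$ lies in $(x_1,x_2)$. So terminal wealth avoids this interval, also after any deviation that ends before $T$. All the payoffs involved are therefore unchanged when $U^\flat$ is replaced by $\hat U$. Hence the strategy is subgame perfect for $(U,\hat U)$ and satisfies (R1).

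Each positive $x\notin[x_1,x_2]$ is the unique maximizer for $z=\hat U'(x)$, and $\bar Y_T$ has a positive density by Girsanov's theorem. This gives the support.
\end{proof}

\begin{remark}
We do not treat $\beta\ge1/2$. For unbounded discount rates we prove existence, and uniqueness of the fixed point in $\sB$, but not the conclusions of Theorem \ref{thm:unique}. When $T=T^*$ we make no claim about the initial time $0$.
\end{remark}

\section{Algorithm for constructing the subgame perfect strategies}

Let $T<T^*$, and let the initial wealth be $x_0$.

\medskip\noindent Step 1: Compute $I_0$, $U_0$, $\hat I_0$ and $\hat U_0$ by maximizing $U(x)-e^yx$ and $\hat U(x)-e^yx$.

\medskip\noindent Step 2: Iterate $F$ from any $\phi_0\in\sB$, for instance $\phi_0=0$, on the whole of $[0,T)$. This gives $\bar\rho$, with the error bound of Theorem \ref{thm:fixed}.

\medskip\noindent Step 3: Recover wealth from the denominator of $F$:
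\[
\bar p(t,y)=\int_y^\infty e^{-z}m^{\bar\rho}(t,z)\,dz .
\]

\noindent Step 4: Solve $\bar p(0,y_0)=x_0$ and run $\bar Y$ from $(0,y_0)$. At time $s$, consume $I_0(\bar Y_s)$ and hold the amount $(\theta/\sigma)e^{-\bar Y_s}m^{\bar\rho}(s,\bar Y_s)$ in the stock.

\section{Appendix}

The letter $N$ denotes a constant that may change from line to line. Let $\Wc$ be the class of functions that lie in $W^{1,2}_{q,\mathrm{loc}}$ for all $q<\infty$. We use four known results.
\begin{itemize}
\item[(K1)] A scalar SDE has a pathwise unique strong solution if its drift is bounded and Borel, and its diffusion coefficient is bounded, bounded away from zero and uniformly $1/2$-H\"older in space \cite{Zv}. We use this after localization.
\item[(K2)] If $u$ is continuous and the distribution $u_t+au_{yy}$ lies in $L^q_{\rm loc}$ for all $q<\infty$, then $u\in\Wc$. For $u\in\Wc$, the derivative $u_y$ is continuous and locally $1/2$-H\"older in $y$ \cite{LSU}. It\^o's formula holds for $u\in\Wc$ along It\^o processes whose coefficients are locally bounded and whose diffusion coefficient is locally bounded away from zero \cite[Section 2.10]{Kr}.
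\item[(K3)] Consider a linear, possibly degenerate, parabolic equation with smooth coefficients and continuous right side. Its continuous viscosity subsolutions and supersolutions are subsolutions and supersolutions in the sense of distributions \cite{Is}.
\item[(K4)] Let $u\ge0$ be continuous, with $u_y\in L^2_{\rm loc}$ and $u_t+(au_y+bu)_y-ru\le0$ weakly, where $b$ is bounded. If $u(t_0,y_0)=0$, then $u=0$ at all nearby points with $t\ge t_0$. This follows from the weak Harnack inequality \cite{Tr}.
\end{itemize}

\subsection*{Preliminary inequalities and growth bounds}

The following lemma applies to both $U$ and $\hat U$.

\begin{lemma}\label{lem:growth}
\begin{enumerate}
\item $I_0(-\infty)=\infty$ and $I_0(\infty)=0$. The measure $\nu:=-dU_0=-e^y\,dI_0$ is positive and nonzero.
\item If $0<\tau<T^*(U)$, then $|U_0(y)|+I_0(y)\le N\exp(y^2/(2\theta^2\tau))$ for all $y$.
\item If $I_0(y)\le N\exp(y^2/(2\theta^2\tau))$ for $y\le0$, then $T^*(U)\ge\tau$.
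\end{enumerate}
\end{lemma}

\begin{proof}
1. If $I\le x_0$, then $U(x)-zx\le U(x_0)$ for all $x$ and $z$, so $U$ has a maximum. If $z\ge1$ and $I(z)\ge2x>0$, then $U(I(1))-2xz\ge U(x)-xz$, which bounds $z$. Finally $U_0=\tilde U(e^y)+e^yI_0$ and $\tilde U'=-I$ give $dU_0=e^ydI_0$.

2. Take $\tau<\tau_1<T^*(U)$. For $x$ beyond a fixed threshold, $U(x)>e^yx$ implies $y^2>2\theta^2\tau_1\log x$, and so $U(x)\le x\le\exp(y^2/(2\theta^2\tau_1))$. Hence
\[
U(1)-e^y\le\tilde U(e^y)\le N+\exp(y^2/(2\theta^2\tau_1)).
\]
Now use $zI(z)\le2(\tilde U(z/2)-\tilde U(z))$. Factors $e^{N|y|}$ are absorbed because $\tau<\tau_1$.

3. For $y\le0$ we have $\tilde U(e^y)\le\tilde U(1)+I_0(y)$. Take $\tau_2<\tau_1<\tau$ and $y=-|\theta|\sqrt{2\tau_1\log x}$. For large $x$,
\[
U(x)\le\tilde U(e^y)+e^yx\le Nx^{\tau_1/\tau}+xe^{-|\theta|\sqrt{2\tau_1\log x}}\le xe^{-|\theta|\sqrt{2\tau_2\log x}}.\qedhere
\]
\end{proof}

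For $\phi\in\sB_M$, equation \eqref{SDEY} has a pathwise unique strong solution by (K1), and
\begin{equation}\label{close}
|Y_s-y-\log Z_s|\le2M(s-t)^{1-\beta}.
\end{equation}
By Girsanov's theorem $Y_s$ has a positive density for $s>t$. If $T<T^*$, then \eqref{close} and Lemma \ref{lem:growth} show that the variables
\begin{equation}\label{UI}
(1+Z_s)\big(|U_0^s|+I_0^s\big)(Y_s)\quad\text{are uniformly integrable, for $t\le s\le T$ and bounded $y$.}
\end{equation}

We also need the following inequality, valid for $L>0$:
\begin{equation}\label{star}
(T-t)^\beta\int_t^T(u-t)^{-1/2}\big[(T-u)^{-\beta}+(u-t)^{-\beta}\big](T-u)^{-\beta}e^{-L(u-t)}\,du\le NL^{-\gamma}.
\end{equation}
To prove it, split the integral at the midpoint. The first half contributes at most $N\int_0^\infty v^{-1/2-\beta}e^{-Lv}dv$. The second contributes at most $N(T-t)^\gamma e^{-L(T-t)/2}$.

\subsection*{Fundamental solution and regularity}

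Let $g_u$ be the centered Gaussian density with variance $\theta^2u$. For $\kappa>1$ we have $g_u\le Ng_{\kappa u}$ and $|g_u'|\le Nu^{-1/2}g_{\kappa u}$. The next lemma gives bounds of Aronson's type \cite{Ar} in the form we need.

\begin{lemma}\label{lem:kernel}
Let $b\in\sB_B$, and let $dY=b(s,Y)\,ds-\theta\,dW$, $Y_t=y$. For $t<s\le T$, the function $\Gamma(t,y;s,z)=\partial_y\sP(Y_s>z)$ exists, is nonnegative and is continuous in $(t,y)$. It satisfies
\begin{equation}\label{duh}
\Gamma(t,\cdot\,;s,z)=g_{s-t}(\cdot-z)+\int_t^sg'_{u-t}*(b\Gamma)(u,\cdot\,;s,z)\,du .
\end{equation}
Moreover:
\begin{enumerate}
\item For each $\kappa>1$, $\Gamma\le Ng_{\kappa(s-t)}(y-z)$, with $N$ uniform over $b\in\sB_B$.
\item There is $\eta_0\in(0,1)$, depending only on $\theta$, such that $(s-t)\sup_{[t,s]\times\sR}b^2\le\eta_0$ implies
\[
\eta_0\,g_{\eta_0(s-t)}(y-z)\le\Gamma(t,y;s,z)\le\eta_0^{-1}g_{2(s-t)}(y-z).
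\]
\item If $b_j\to b$ a.e., with $b_j\in\sB_B$, then the kernels converge pointwise. In particular $\Gamma$ does not change when $b$ is modified on a null set.
\end{enumerate}
\end{lemma}

\begin{proof}
Solve \eqref{duh} by the series $\Gamma=\sum_j\Gamma_j$, where $\Gamma_0=g_{s-t}(y-z)$ and $\Gamma_{j+1}=\int_t^sg'_{u-t}*(b\Gamma_j)\,du$. Each term is continuous in $(t,y)$. By induction and \eqref{star},
\[
|\Gamma_j|\le N(NBL^{-\gamma})^je^{L(s-t)}g_{\kappa(s-t)}(y-z).
\]
Taking $L$ large gives convergence, continuity and the first statement. Dominated convergence gives the third.

Put $P(t,y)=\int_{-\infty}^y\Gamma(t,\zeta;s,z)\,d\zeta$. Then
\begin{equation}\label{duhP}
P(t,\cdot)=g_{s-t}*\mathbf 1_{(z,\infty)}+\int_t^sg_{u-t}*(b\Gamma)\,du,
\end{equation}
and the last term is $O((s-t)^\gamma)$ uniformly in $y$. So $P$ is bounded and solves $P_t+aP_{yy}+bP_y=0$ for $t<s$. By (K2), $P(u,Y_u)$ is a martingale. Since $Y_s$ has no atoms, it converges to $\mathbf 1_{\{Y_s>z\}}$ as $u\uparrow s$. Thus $P=\sP(Y_s>z)$.

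Solutions are nondecreasing in $y$, so $\Gamma\ge0$. The Markov property gives $P(t,y)=\int\sP(Y_u>\zeta)\Gamma(u,\zeta;s,z)\,d\zeta$, and hence
\begin{equation}\label{CK}
\Gamma(t,y;s,z)=\int\Gamma(t,y;u,\zeta)\Gamma(u,\zeta;s,z)\,d\zeta,\qquad t<u<s .
\end{equation}

Now suppose $|b|\le B'$ on $[t,s]$. The same induction with $\kappa=2$ and $L=1/(s-t)$ gives $|\Gamma_j|\le N(NB'\sqrt{s-t})^jg_{2(s-t)}(y-z)$, where $N$ depends only on $\theta$. If $B'\sqrt{s-t}$ is small, this proves the upper bound in the second statement. It also gives $\Gamma\ge\frac12g_{s-t}(y-z)$ for $|y-z|\le3\sqrt{s-t}$, and the same on every subinterval.

For general $y,z$, take $j=1+\lfloor|y-z|^2/(s-t)\rfloor$ time steps of length $v=(s-t)/j$ in \eqref{CK}. Restrict the intermediate points to lie within $\sqrt v$ of equally spaced points between $y$ and $z$. This gives $\Gamma\ge g_1(3)^j/(2\sqrt v)$, which implies the lower bound when $\eta_0$ is small.
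\end{proof}

Let $\varphi$ be monotone, with $|\varphi(y)|\le N\exp(y^2/(2\theta^2\tau))$ for some $\tau>T$, and let $\delta(t,y)=\sE\,\varphi(Y_s)$. Write $\varphi$ as a constant plus a superposition of step functions. Then \eqref{duhP} and the Gaussian bound give
\begin{equation}\label{mild}
\delta_y(t,y)=\int\Gamma(t,y;s,z)\,d\varphi(z),\qquad\delta(t)=g_{s-t}*\varphi+\int_t^sg_{u-t}*(b\delta_y)(u)\,du .
\end{equation}
In particular $\delta$ and $\delta_y$ are continuous for $t<s$. For $\chi\in C_c^\infty(\sR)$ it follows that
\begin{align}
\langle\delta(t),\chi\rangle&=\langle\varphi,\chi\rangle+\int_t^s\big(a\langle\delta(u),\chi''\rangle+\langle b\delta_y(u),\chi\rangle\big)du,\label{weak0}\\
\langle\delta_y(t),\chi\rangle&=\langle d\varphi,\chi\rangle+\int_t^s\langle\delta_y(u),a\chi''-b\chi'\rangle\,du.\label{weak1}
\end{align}

\subsection*{Estimates for the operator $F$ and proof of Theorem \ref{thm:fixed}}

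Let $T<T^*$. Fix $\kappa>1$ and $\eta_1>0$ with $\kappa T+\eta_1<T^*$. For functions $\varphi$ of $y$ and nonnegative functions $\psi$ of $t$, define
\[
\|\varphi\|_t=\int g_{\kappa t+\eta_1}(y)|\varphi(y)|\,dy,\qquad\nl{\psi}=\sup_{t<T}\,(T-t)^\beta e^{-L(T-t)}\psi(t).
\]
The semigroup property of $g$ gives, for $t<u$,
\begin{equation}\label{semi}
\|g_{u-t}*\varphi\|_t\le N\|\varphi\|_u,\qquad\|g'_{u-t}*\varphi\|_t\le N(u-t)^{-1/2}\|\varphi\|_u .
\end{equation}

Write $b^\phi=\phi-r-a$ and $\nu^s=-dU_0^s$. By \eqref{mild}, $w^\phi(t,s,y)=\int\Gamma(t,y;s,z)\nu^s(dz)$, where $\Gamma$ is the kernel of $b^\phi$. Lemmas \ref{lem:growth} and \ref{lem:kernel} give, uniformly over $\phi\in\sB_M$,
\begin{equation}\label{wbound}
\|w^\phi(t,s)\|_t\le N,\qquad0\le w^\phi(t,s,y)\le N(s-t)^{-1/2}\quad\text{locally uniformly in }y .
\end{equation}
Since $\beta<1/2$, the functions $m^\phi$ and $n^\phi$ are finite and continuous on $[0,T)\times\sR$.

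\step{Step 1: $F$ maps $\sB_M$ into itself for all large $M$.}
In this step constants do not depend on $M\ge1$. For $\phi\in\sB_M$ we have $b^\phi\in\sB_{N_1M}$, with $N_1=1+|r+a|T^\beta$. Fix $t$ and let
\[
\ell=\min\Big\{\frac{T-t}2,\ \frac{\eta_0(T-t)^{2\beta}}{(2N_1M)^2}\Big\}.
\]
The two sided bound of Lemma \ref{lem:kernel} holds on $[t,t+\ell]$. Hence
\begin{equation}\label{lower}
m^\phi(t,y)\ge N^{-1}\int_0^\ell(g_{\eta_0u}*\nu)(y)\,du>0 .
\end{equation}
The right side does not depend on $\phi\in\sB_M$ and is locally bounded away from zero. So $F[\phi]$ is well defined and continuous.

For $u\le\eta_0\ell/4$ and $u'\in[\ell/2,\ell]$ we have $g_{2u}\le N(\ell/u)^{1/2}g_{\eta_0u'}$. Thus $w^\phi(t,t+u,y)\le N(\ell/u)^{1/2}w^\phi(t,t+u',y)$. Averaging over $u'$ gives
\[
w^\phi(t,t+u,y)\le N(\ell u)^{-1/2}m^\phi(t,y).
\]
We use this in $n^\phi$ for delays up to $\eta_0\ell/4$, and $|\rho_h|\le N\ell^{-\beta}$ for longer delays. Since $2\beta^2\le\beta$, the result is
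\[
|F[\phi](t,y)|\le N\ell^{-\beta}\le NM^{2\beta}(T-t)^{-\beta}.
\]
As $2\beta<1$, we have $NM^{2\beta}\le M$ for all large $M$. From now on fix such an $M$.

\step{Step 2: two Lipschitz estimates.}
For $\phi,\psi\in\sB_M$ let $\Delta=w^\phi-w^\psi$, and put
\[
\Dc^{\phi,\psi}(t)=\int_t^T(s-t)^{-\beta}\|\Delta(t,s)\|_t\,\lambda(ds),\qquad\Ec^{\phi,\psi}(t)=\|(\phi-\psi)(t,\cdot)\,m^\phi(t,\cdot)\|_t .
\]
Both are at most $N(T-t)^{-\beta}$ by \eqref{wbound}, and $\Dc$ is symmetric in $\phi,\psi$. Since $n^\psi=F[\psi]m^\psi$,
\[
(F[\phi]-F[\psi])\,m^\phi=\int_t^T\big(h_t(t,s)-F[\psi]h(t,s)\big)\Delta(t,s)\,\lambda(ds).
\]
The factor multiplying $\Delta$ is at most $N(s-t)^{-\beta}$ in absolute value. Therefore
\begin{equation}\label{lip1}
\|(F[\phi]-F[\psi])\,m^\phi\|_t\le N\Dc^{\phi,\psi}(t).
\end{equation}

Next, \eqref{duh} gives
\[
\Delta(t,s)=\int_t^sg'_{u-t}*\big(b^\psi\Delta(u,s)+(\phi-\psi)w^\phi(u,s)\big)\,du .
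\]
Apply \eqref{semi}, multiply by $(s-t)^{-\beta}$ and integrate in $s$. Bound this weight by $(s-u)^{-\beta}$ in the first term and by $(u-t)^{-\beta}$ in the second. We get
\[
\Dc^{\phi,\psi}(t)\le N\int_t^T(u-t)^{-1/2}\big[(T-u)^{-\beta}\Dc^{\phi,\psi}(u)+(u-t)^{-\beta}\Ec^{\phi,\psi}(u)\big]du .
\]
By \eqref{star}, there is $L_0$ such that
\begin{equation}\label{lip2}
\nl{\Dc^{\phi,\psi}}\le NL^{-\gamma}\nl{\Ec^{\phi,\psi}},\qquad L\ge L_0,
\end{equation}
with $N$ independent of $L$.

\step{Step 3: conclusion.}
If $\phi$ and $\psi$ are fixed points, take $M$ so large that both lie in $\sB_M$. Then \eqref{lip1} and \eqref{lip2} with $L$ large give $\Ec^{\phi,\psi}=0$. So $\phi=\psi$ by continuity.

For the iterates, put $\Ec_j=\Ec^{\phi_j,\phi_{j+1}}$. By \eqref{lip1}, $\Ec_j\le N\Dc^{\phi_{j-1},\phi_j}$. By \eqref{lip2}, $\nl{\Ec_j}\le NL^{-\gamma}\nl{\Ec_{j-1}}$. Iterate this inequality and choose $L=L_0j$. This gives
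\[
\Ec_j(t)\le N^jj^{-\gamma j}(T-t)^{-\beta},\qquad j\ge1 .
\]
By \eqref{lower}, for every $t$ the sequence $\phi_j(t,\cdot)$ converges a.e.\ and in $L^1_{\rm loc}$, at the stated rate.

Let $\bar\rho=\limsup_j\phi_j\in\sB_M$. By Lemma \ref{lem:kernel} and dominated convergence, $\phi_{j+1}=F[\phi_j]\to F[\bar\rho]$ at every point. Hence $\bar\rho=F[\bar\rho]$, and the convergence holds everywhere. \qed

\subsection*{Proof of Theorem \ref{thm:exist}}

It is enough to treat $T<T^*$. If $T=T^*$, we apply that case on each $[t_0,T]$, and the fixed points agree by uniqueness. We drop the superscript $\bar\rho$ from $b,\delta,w,m,n$. Put
\[
\bar V(t,y)=\int_t^Th(t,s)\delta(t,s,y)\lambda(ds),\qquad\bar R(t,y)=\int_t^Th_t(t,s)\delta(t,s,y)\lambda(ds).
\]
These functions are continuous, with $\bar V_y=-m$ and $\bar R_y=-n$.

\step{Step 1: $m=-e^y\bar p_y$.}
Use \eqref{weak1} for $\varphi=U_0^s$, apply the product rule in $t$ to $h(t,s)\langle w(t,s),\chi\rangle$, and integrate in $s$. Since $n=\bar\rho m$, we obtain
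\begin{equation}\label{weakm}
\langle m(t),\chi\rangle=\int_t^T\langle\nu^s,\chi\rangle\lambda(ds)+\int_t^T\langle m(u),a\chi''-b\chi'-\bar\rho\chi\rangle\,du .
\end{equation}

Under the measure $\sQ$ with density process $e^{r(s-t)}Z_s$, the drift of $\bar Y$ is $b+2a$, and
\[
\bar p(t,y)=\int_t^Te^{-r(s-t)}\,\sE^{\sQ}I_0^s(\bar Y_s)\,\lambda(ds).
\]
Use \eqref{weak1} for this drift, with $\varphi=I_0^s$ and the test function $e^y\chi$. We have $-e^ydI_0^s=\nu^s$ and
\[
a(e^y\chi)''-(b+2a)(e^y\chi)'-re^y\chi=e^y(a\chi''-b\chi'-\bar\rho\chi).
\]
So $\tilde m=-e^y\bar p_y$ also satisfies \eqref{weakm}. Like $m$, it is continuous. For $1<\kappa'<\kappa$ and $u\le T$ we have $e^{y-z}g_{\kappa'u}(y-z)\le Ng_{\kappa u}(y-z)$, so $\|\tilde m(t)\|_t\le N$.

Let $\omega=m-\tilde m$. Test its equation against $g_{u-t}*\chi$, multiplied by a cutoff that tends to one. The errors vanish in the limit, because $g_{u-t}*\chi$ and its derivatives are bounded by $Ng_{\kappa u+\eta_1}$. This gives
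\[
\omega(t)=\int_t^T\big[g'_{u-t}*(b\omega)(u)-g_{u-t}*(\bar\rho\omega)(u)\big]du .
\]
By \eqref{semi} and \eqref{star}, the bounded function $\psi(t)=\|\omega(t)\|_t$ satisfies $\nl{\psi}\le NL^{-\gamma}\nl{\psi}$ for large $L$. Hence $\omega=0$.

Thus $\bar p_y=-e^{-y}m<0$. By \eqref{close} and Lemma \ref{lem:growth}, $\bar p(t,-\infty)=\infty$ and $\bar p(t,\infty)=0$.

\step{Step 2: the wealth process.}
By \eqref{weak0}, $\bar p$ solves \eqref{PDEp} with $\rho=\bar\rho$ in the sense of distributions. So $\bar p\in\Wc$. By (K2), the process $\bar X_s=\bar p(s,\bar Y_s)$ satisfies
\[
d\bar X=\big(r\bar X-\theta^2\bar p_y-I_0(\bar Y)\big)ds-\theta\bar p_y\,dW .
\]
This is \eqref{wealth} with the feedback \eqref{feedback}. As a function of wealth, the diffusion coefficient is continuous, nonzero and locally $1/2$-H\"older, and the drift is locally bounded. So the solution is pathwise unique by (K1).

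By the Markov property, for $s<T$,
\begin{equation}\label{mart}
Z_s\bar X_s+\int_t^sZ_uI_0(\bar Y_u)\,du=\sE\Big[\int_t^TZ_uI_0^u(\bar Y_u)\lambda(du)\,\Big|\,\mathcal F_s\Big].
\end{equation}
Letting $s\uparrow T$ gives $\bar X_T=\hat I_0(\bar Y_T)$. Hence $V(t,\bar p)=\bar V$ and $R(t,\bar p)=\bar R$. Admissibility and (R1) follow from \eqref{UI}.

\step{Step 3: the extended HJB.}
In the sense of distributions, \eqref{weak0} and \eqref{PDEp} give
\[
\Lc\bar V+\bar\rho\bar V_y+U_0=\bar R,\qquad\Lc(e^y\bar p)+\bar\rho e^y\bar p_y+e^yI_0=0 .
\]
By Step 1, $\bar V_y=e^y\bar p_y$. So $\Phi=\bar V-e^y\bar p$ satisfies $\Phi_y=-e^y\bar p$ and $\Lc\Phi+\tilde U(e^y)=\bar R$. The derivatives $\Phi_y$ and $\Phi_{yy}$ are continuous, and the equation shows that $\Phi_t$ is continuous too. Thus $V(t,x)=\min_y\{\Phi(t,y)+e^yx\}$ is $C^{1,2}$, with $V_x=e^y$ and $V_{xx}=e^y/\bar p_y<0$ at $x=\bar p(t,y)$. Since \eqref{dual} holds, $V$ solves \eqref{HJB}.

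\step{Step 4: condition (R2).}
By \eqref{UI}, $\bar p(t,y)\to\hat I_0(y)$ as $t\uparrow T$ at every continuity point of $\hat I_0$. So for fixed $x>0$, the solution $y$ of $\bar p(t,y)=x$ stays bounded as $t\uparrow T$. By the definition of $\hat I_0$,
\[
\hat U(x)\le\hat U(\bar X_T)+e^{\bar Y_T}(x-\bar X_T).
\]
The first term on the right has expectation $V(t,x)+o(1)$. By \eqref{close}, \eqref{UI} and \eqref{mart}, the second has expectation $e^y\sE[Z_T(x-\bar X_T)]+o(1)=o(1)$. This proves (R2).

\step{Step 5: deviations.}
Let $x=\bar p(t,y)$, $t'=t+\epsilon<T$, $\xi_s=y+\log Z_s$ and $\eta=2\max(K,M)\epsilon^{1-\beta}$. For $t\le s\le t'\le u\le T$,
\[
|\log h(t,s)|\le\eta,\qquad|\bar Y_s-\xi_s|\le\eta,\qquad|\log h(t,u)-\log h(t',u)|\le\eta .
\]
Let $(\Pi,C,X)$ be a deviation, and write $\bar C_s=I_0(\bar Y_s)$.

Fix $s$ and write $h=h(t,s)$. The function $x'\mapsto hU(x')-e^{\xi}x'$ is maximized at $C^*=I_0(\xi-\log h)$. Also $U(C^*)-U(\bar C)\le e^{\bar Y}(C^*-\bar C)$. Both $C^*$ and $\bar C$ lie between $I_0(\xi+\eta)$ and $I_0(\xi-\eta)$. Therefore
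\begin{equation}\label{dev1}
[hU(C)-e^\xi C]-[hU(\bar C)-e^\xi\bar C]\le(he^{\bar Y}-e^\xi)(C^*-\bar C)\le(e^{2\eta}-1)e^\xi\big[I_0(\xi-\eta)-I_0(\xi+\eta)\big].
\end{equation}

At $x'=\bar p(t',y')$, Step 1 gives
\[
f_x(t,t',x')=e^{y'}\,\frac{\int_{t'}^Th(t,u)w(t',u,y')\lambda(du)}{m(t',y')}\in[e^{y'-\eta},e^{y'+\eta}].
\]
Now let $\xi=\xi_{t'}$ and $\Psi(x')=f(t,t',x')-e^\xi x'$. This function increases below $\bar p(t',\xi+\eta)$ and decreases above $\bar p(t',\xi-\eta)$. The interval between these points contains $\bar X_{t'}$, and $|\Psi'|\le(e^{2\eta}-1)e^\xi$ on it. Hence
\begin{equation}\label{dev2}
\Psi(X_{t'})-\Psi(\bar X_{t'})\le(e^{2\eta}-1)e^\xi\big[\bar p(t',\xi-\eta)-\bar p(t',\xi+\eta)\big].
\end{equation}

Integrate \eqref{dev1} over $[t,t']$, add \eqref{dev2} and take expectations. The deviation satisfies \eqref{budget}, and $(\bar C,\bar X)$ satisfies it with equality. So by \eqref{splice} the left side is at least $J(t,x,\pi_\epsilon,c_\epsilon)-V(t,x)$.

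On the right side, \eqref{close} gives $Y^{\bar\rho;t,y-2\eta}\le\xi-\eta$ and $Y^{\bar\rho;t,y+2\eta}\ge\xi+\eta$ on $[t,t']$. Using \eqref{mart} for these two processes, we get
\[
J(t,x,\pi_\epsilon,c_\epsilon)-V(t,x)\le(e^{2\eta}-1)e^y\big[\bar p(t,y-2\eta)-\bar p(t,y+2\eta)\big]\le N\epsilon^{2-2\beta}.
\]
Since $2-2\beta>1$, the strategy is subgame perfect. \qed

\subsection*{Proof of Theorem \ref{thm:unique}}

Existence for $T\le T^*$ is part of Theorem \ref{thm:exist}. For the rest, take $\beta=0$ and $K=\max_D|\rho_h|$. Fix a regular subgame perfect strategy on $\Qc=(0,T)\times(0,\infty)$. We write $(\Pi_s,C_s,X_s)$ for the processes that it generates. We do not assume $T\le T^*$.

\step{Step 1: a martingale.}
By Fubini's theorem,
\[
\int_s^Th(s,u)U^u(C_u)\lambda(du)=\hat U(X_T)+\int_s^T\Big(U(C_u)-\int_u^Th_t(u,v)U^v(C_v)\lambda(dv)\Big)du .
\]
Condition on $\mathcal F_s$ and use the Markov property. It follows that
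\begin{equation}\label{Vmart}
V(s,X_s)+\int_t^s\big(U(C_u)-R(u,X_u)\big)du
\end{equation}
is a uniformly integrable martingale, and that $V(s,X_s)\to\hat U(X_T)$ a.s.\ as $s\uparrow T$.

\step{Step 2: $V$ is a concave supersolution.}
Let a smooth $\varphi$ touch $V$ from below at $(t,x)$, and fix constants $\Pi\in\sR$ and $C>0$. Consider the deviation that consumes $C$, holds $\Pi$ until wealth leaves a small interval around $x$, and holds no stock after that. For small $\epsilon$, its wealth stays near $x$ on $[t,t+\epsilon]$, so it is admissible by (R1). By (R1) and the uniform continuity of $h_t$,
\[
f(t,t+\epsilon,x')=V(t+\epsilon,x')-\epsilon R(t+\epsilon,x')+o(\epsilon)
\]
locally uniformly in $x'$. Subgame perfection, \eqref{splice} and It\^o's formula now give, at $(t,x)$,
\begin{equation}\label{super}
\varphi_t+(rx+\sigma\theta\Pi-C)\varphi_x+\tfrac12\sigma^2\Pi^2\varphi_{xx}+U(C)\le R .
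\end{equation}
Letting $\Pi$ or $C$ tend to infinity shows that $\varphi_{xx}\le0$ and $\varphi_x\ge0$.

As in \cite{CPT}, it follows that each $V(t_0,\cdot)$ is concave and nondecreasing. Otherwise there are a compact interval and a smooth $\varphi(x)$, with $\varphi''>0$ or $\varphi'<0$ on it, such that $V(t_0,\cdot)-\varphi$ attains its minimum over the interval only at interior points. Then $V-\varphi+j(t-t_0)^2$ has an interior local minimum for large $j$, a contradiction.

By (K3), $V$ satisfies \eqref{super} in the sense of distributions. Let $V^j$ be mollifications of $V$ in $(t,x)$. They are concave and nondecreasing in $x$. Since $V_x$ is locally bounded,
\begin{equation}\label{superj}
V^j_t+(rx+\sigma\theta\Pi-C)V^j_x+\tfrac12\sigma^2\Pi^2V^j_{xx}+U(C)\le R+o(1)
\end{equation}
for all $\Pi\in\sR$ and $C\ge0$. Here $o(1)\to0$ locally uniformly on $\Qc$ as $j\to\infty$, and it does not depend on $(\Pi,C)$.

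\step{Step 3: $V(t_0,\cdot)$ has no affine piece of positive slope.}
Suppose that $V(t_0,\cdot)$ equals an affine function $\Lambda$ of slope $z>0$ on an open interval $\mathcal I$ with compact closure in $(0,\infty)$. The function $d(s,x)=\Lambda(x)-V(s,x)$ is convex in $x$. Taking $\Pi=0$ and $C=1$ in \eqref{superj} gives $d(t_0+\epsilon,\cdot)\ge-N\epsilon$ on $\mathcal I$.

Start the strategy at $(t_0,x)$ with $x\in\mathcal I$, and let $\eta>0$ be small. Let $\tau$ be the first time at which $|X-x|\ge\eta$, $Z\notin(1/2,2)$ or $s=t_0+\epsilon$. By \eqref{Vmart} and \eqref{budget},
\begin{align*}
\sE\,d(\tau,X_\tau)&=z\,\sE[X_\tau-x]+\sE\int_{t_0}^\tau(U(C)-R)\,ds\\
&\le z\,\sE[(1-Z_\tau)X_\tau]+\sE\int_{t_0}^\tau(U(C)-zZC-R)\,ds\ \le\ N\eta\sqrt\epsilon+N\epsilon .
\end{align*}
Here we used $|\sE[1-Z_\tau]|\le N\epsilon$, $\sE|1-Z_\tau|\le N\sqrt\epsilon$ and $U(C)-zZC\le\tilde U(z/2)$. The constant $N$ does not depend on $\eta$.

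Wealth is continuous, so $\sP(\tau=t_0+\epsilon)\to1$. Since $d(\tau,X_\tau)\ge-N\epsilon$ and $\eta$ is arbitrary, the minimum of $d(t_0+\epsilon,\cdot)$ over any small neighborhood of $x$ is $o(\sqrt\epsilon)$. Apply this near both ends of $\mathcal I$. By convexity,
\[
d(t_0+\epsilon,\cdot)=o(\sqrt\epsilon)\quad\text{uniformly on compact subsets of }\mathcal I .
\]

Now take $C=1$ and $\sigma\theta\Pi=\epsilon^{-1/2}$ in \eqref{superj}. Multiply by $\chi\in C_c^\infty(\mathcal I)$, with $\chi\ge0$ and $\int\chi=1$. Integrate over $[t_0,t_0+\epsilon]\times\mathcal I$, integrate by parts in $x$, and let $j\to\infty$. The term linear in $\Pi$ contributes $z\sqrt\epsilon+o(\epsilon)$. The term quadratic in $\Pi$ contributes $-(2\theta^2\epsilon)^{-1}\iint\chi''d=o(\sqrt\epsilon)$. The time derivative contributes $o(\sqrt\epsilon)$, and the other terms are $O(\epsilon)$. So $z\sqrt\epsilon\le o(\sqrt\epsilon)$, a contradiction.

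\step{Step 4: the dual equation.}
By Step 3, the concave function $x\mapsto V(t,x)-e^yx$ has a unique maximizer $p(t,y)\in[0,\infty]$. The values $0$ and $\infty$ mean that this function is decreasing or increasing on all of $(0,\infty)$. By uniqueness and the continuity of $V$, the map $p$ is continuous into $[0,\infty]$. It is nonincreasing in $y$, and $p(t,\infty)=0$.

The set $O=\{0<p<\infty\}$ is open, and its time slices are intervals. On $O$, put $\Phi=V(t,p)-e^yp$, so that $\Phi_y=-e^yp$. We claim that \eqref{dual} holds on $O$ in the sense of distributions.

Near a point of $O$, the maximizers $p^j$ of $V^j-e^yx$ converge uniformly to $p$. At these points $V^j_x=e^y>0$, so \eqref{superj} forces $V^j_{xx}<0$. The corresponding transforms $\Phi^j$ are therefore smooth. Maximizing over $(\Pi,C)$ in \eqref{superj} gives $\Lc\Phi^j+\tilde U(e^y)\le R(t,p^j)+o(1)$. In the limit we get the inequality $\le$ in \eqref{dual}.

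For the converse, start the strategy at $x=p(t,y)$ and put $\xi=y+\log Z$. Let $\tau\le t+\epsilon$ be a stopping time that keeps $(X,\xi)$ near $(x,y)$. By \eqref{Vmart} and \eqref{budget},
\begin{align*}
\Phi(t,y)&\le\sE\Big[V(\tau,X_\tau)-e^{\xi_\tau}X_\tau+\int_t^\tau\big(U(C)-e^\xi C-R(s,X_s)\big)ds\Big]\\
&\le\sE\Big[\Phi(\tau,\xi_\tau)+\int_t^\tau\big(\tilde U(e^{\xi})-R(s,X_s)\big)ds\Big].
\end{align*}
The generator of $(s,\xi_s)$ is $\Lc$. Letting $\epsilon\downarrow0$, we see that every smooth $\varphi$ touching $\Phi$ from above at $(t,y)$ satisfies $\Lc\varphi+\tilde U(e^y)\ge R(t,p)$ there. By (K3) the claim follows. By (K2), $\Phi\in\Wc$ on $O$.

\step{Step 5: consumption increases with wealth.}
Start the strategy at any $(t,x)\in\Qc$. Let $\tau$ be a stopping time such that $(s,X_s)$ stays in a compact subset of $\Qc$ and $\int_t^\tau(\Pi^2+C)\,ds$ is bounded. Compare It\^o's formula for $V^j$ with \eqref{Vmart}. This gives
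\[
\sE\int_t^\tau\Big(R-V^j_t-(rX+\sigma\theta\Pi-C)V^j_x-\tfrac12\sigma^2\Pi^2V^j_{xx}-U(C)\Big)ds\longrightarrow0 .
\]
By \eqref{superj}, the integrand is at least $\tilde U(V^j_x)+CV^j_x-U(C)-o(1)$, where $\tilde U(0)=\sup U$. The quantity $\tilde U(V^j_x)+CV^j_x-U(C)$ is nonnegative, so it tends to zero a.e.\ along a subsequence.

Any cluster point $z\ge0$ of $V^j_x(s,X_s)$ along that subsequence is a supergradient of $V(s,\cdot)$ at $X_s$, and $C_s$ maximizes $U(x')-zx'$. Since $U$ has no maximum, $z>0$. Let $\tau\uparrow T$. We conclude that for a.e.\ $(s,\omega)$ there is $y$ such that
\begin{equation}\label{foc}
X_s=p(s,y)\qquad\text{and}\qquad C_s\text{ maximizes }U(x')-e^yx' .
\end{equation}
In particular $O$ contains points with arbitrarily small $t$.

Let $X\le X'$ be the wealth processes started at $x<x'$. If $X_s=X'_s$, the consumptions agree. If $X_s<X'_s$, the corresponding points in \eqref{foc} satisfy $y>y'$, and so $C_s\le C'_s$. Thus $U^s(C'_s)\ge U^s(C_s)$ a.e., including at $s=T$. Since $|h_t|\le Kh$,
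\begin{equation}\label{RV}
|R(t,x')-R(t,x)|\le K\big(V(t,x')-V(t,x)\big).
\end{equation}

\step{Step 6: smoothness.}
On $O$, the function $V(t,p)=\Phi-\Phi_y$ has the weak derivative $e^yp_y$ in $y$, which lies in every $L^q_{\rm loc}$. By \eqref{RV},
\begin{equation}\label{rho}
\partial_y[R(t,p)]=\rho\,e^yp_y\quad\text{a.e.}
\end{equation}
for a Borel function $\rho$ with $|\rho|\le K$. Set $\rho=0$ outside $O$. Differentiating \eqref{dual} gives \eqref{PDEp}. So $p\in\Wc$ on $O$, and $p_y$ is continuous.

Differentiating once more, $u=-p_y\ge0$ satisfies
\[
u_t+\big(au_y+(\rho-r+a)u\big)_y-ru=I_0'\le0 .
\]
By (K4), the zero set of $u$ is open and closed in each time slice of $O$. But $p(t,\cdot)$ is not constant on a nonempty slice, because it is continuous and $p(t,\infty)=0$. Hence $p_y<0$ on $O$.

As in Step 3 of the previous proof, $V$ is then $C^{1,2}$ on the open set $O'=\{(t,p(t,y)):(t,y)\in O\}$, and it solves \eqref{HJB} there with $V_x>0>V_{xx}$. The function $\log V_x$ is the inverse of $p$ in the space variable, so it belongs to $\Wc$ on $O'$.

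\step{Step 7: the marginal value process.}
Start at $x=p(t,y)$ with $(t,y)\in O$. Put $Y_s=\log V_x(s,X_s)$ up to the exit time $\zeta$ from $O'$. By It\^o's formula, \eqref{Vmart} and \eqref{HJB}, the pair $(\Pi_s,C_s)$ attains the supremum in \eqref{HJB} for a.e.\ $(s,\omega)$. Thus $\sigma\Pi_s=-\theta p_y(s,Y_s)$, and $C_s=I_0(Y_s)$ unless $Y_s$ lies in a fixed countable set. By (K2) and \eqref{PDEp},
\[
dY=\Big(\rho-r-a+\frac{I_0(Y)-C}{p_y}\Big)ds-\theta\,dW .
\]
By the occupation times formula, $Y$ spends no time in a countable set. So $C=I_0(Y)$ a.e., and $Y=Y^{\rho;t,y}$ before $\zeta$.

If $\zeta<T$, continuity gives $p(\zeta,Y^{\rho;t,y}_\zeta)=X_\zeta\in(0,\infty)$. Then $(\zeta,X_\zeta)\in O'$, a contradiction. So $(s,Y_s)\in O$ for all $s<T$. Since $Y_s$ has a positive density, the slice of $O$ at each time $s>t$ is all of $\sR$. By Step 5, $O=(0,T)\times\sR$.

For $x'>0$, concavity gives $V(s,x')\le V(s,X_s)+e^{Y_s}(x'-X_s)$. Let $s\uparrow T$ and use (R2) and Step 1. We get
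\[
\hat U(x')\le\hat U(X_T)+e^{Y_T}(x'-X_T)\qquad\text{for all }x'>0 .
\]
Since $Y_T$ has no atoms, $X_T=\hat I_0(Y_T)$ a.s.

\step{Step 8: conclusion.}
We have $Y_s\le y+\log Z_s+KT$. So \eqref{budget} yields, for every $t>0$ and $y\in\sR$,
\[
\sE\int_t^TZ_sI_0^s(y+\log Z_s+KT)\,\lambda(ds)\le p(t,y)<\infty .
\]
This shows first that $p(t,-\infty)=\infty$, so that $O'=\Qc$.

Next take $y=0$. By monotonicity, for $\lambda$-a.e.\ $s>t$,
\[
\sup_{y'}\ I_0^s(y')\,\sQ(\log Z_s+KT\le y')<\infty .
\]
Under $\sQ$, the variable $\log Z_s$ is Gaussian with variance $\theta^2(s-t)$. Hence $I_0^s(y')\le N\exp(y'^2/(2\theta^2\tau))$ for $y'\le0$ and every $\tau<s-t$. Letting $t\downarrow0$ and taking $s$ near $T$, and also $s=T$, Lemma \ref{lem:growth} gives $T\le T^*$.

We can now use Theorem \ref{thm:fixed} on each $[t_0,T)$, $t_0>0$. By Step 7,
\[
V(t,p)=\int_t^Th\,\delta^\rho\,\lambda(ds),\qquad R(t,p)=\int_t^Th_t\,\delta^\rho\,\lambda(ds).
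\]
So $e^yp_y=-m^\rho$, and \eqref{rho} becomes $\rho=F[\rho]$ a.e. Since $F$ ignores null sets, $F[\rho]$ is a fixed point. Therefore $\rho=\bar\rho$ a.e.

It follows that $p_y=\bar p_y$. Both $p$ and $\bar p$ vanish at $y=\infty$, so $p=\bar p$. By Step 7, wealth, investment and consumption are those of \eqref{feedback}. \qed

\end{document}
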